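# Union of High-Order Tensor Spaces: Efficient Clustering and Completion from $r+O(1)$ Entries per Subtensor

Claude

*Autonomous unpublished manuscript*

## Abstract

We give algorithms for clustering and completing noiseless, partially sampled subtensors of order $m$ and side $n$ that are drawn from a union of tensor spaces. Each space is spanned by at most $r$ out of $R$ unknown rank-one tensors with independent uniform or Gaussian factors. Let $Q$ bound $m$, $R$, $\log n$, and the inverse frequencies and sizes of the coefficients. For independent spaces and $m\ge C\log Q$, we cluster all subtensors exactly and complete them to any precision in polynomial time. The algorithm uses $Q^{O(1)}n\log n$ subtensors with only $r+1$ random entries each. The number $r+1$ is optimal, and matrix methods need every one of the $n^m$ positions to be observed. We then allow arbitrary overlaps among the spaces, provided that $m$ and $n$ exceed fixed polynomials in $r$ and the logarithm of the sample size. With $r+3$ entries per subtensor and an additional factor $2^r$ in time, we recover every cluster of at least logarithmic size, and most of the remaining subtensors.

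**Keywords:** union of tensor spaces, clustering with missing data, CP decomposition, tensor completion, polynomial-time algorithms.

## 1. Introduction

In subspace clustering with missing data, the columns of an incomplete matrix must be grouped according to the subspaces that contain them (Eriksson et al., 2012). For subspaces of dimension $r$, it is information-theoretically enough to observe $r+1$ entries per column (Pimentel-Alarcón and Nowak, 2016). Ongie et al. (2021) approach this number algorithmically by lifting the data to a tensor power. All of these results need a sample that grows with the ambient dimension, which is $n^m$ when each column is an unfolded tensor.

Ashraphijuo and Wang (2020) proposed to avoid this cost by using spaces spanned by rank-one tensors. For $K$ spaces, their clustering condition asks for $K(r+2)mn$ subtensors per space. It also asks for more than $6r$, and at least logarithmically many, entries per subtensor. They study completion for nested spaces as well. Their conditions concern the uniqueness of a solution, and they leave the design of algorithms open. The main remaining question is whether an efficient algorithm can realize the reduction from a product of the dimensions to their sum.

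The literature on a single tensor suggests that it cannot. For fixed order and rank, about $n\log n$ random entries determine a generic tensor (Hamaguchi and Tanigawa, 2024). Spectral, alternating and sum-of-squares methods use about $n^{m/2}$ entries (Jain and Oh, 2014; Barak and Moitra, 2016; Montanari and Sun, 2018). Nearly linear bounds are available with adaptive sampling (Krishnamurthy and Singh, 2013), with side information (Yu and Xi, 2022), or in rank one (Gomez-Leos and López, 2024).

A union presents two further obstacles. Its subtensors are unlabeled. Also, each has $r$ unknown coefficients of its own, so its $r+1$ entries impose just one equation on the spaces.

We show that the reduction can be realized for random spaces of high order. Theorem 6 gives a polynomial-time algorithm for independent spaces, with the optimal $r+1$ entries per subtensor and a number of subtensors nearly linear in $n$. Theorem 7 allows any of the $\binom Rr$ overlapping spaces to occur, and finds the space of a subtensor without enumerating them. To our knowledge, no earlier algorithm for clustering tensor spaces has a guarantee polynomial in the order. Our exponents are large, and small orders are not covered.

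The algorithms use the fact that long random products have widely separated magnitudes. This fact also underlies the random energy model (Derrida, 1981) and the tropical method of Draisma (2008). We borrow three algorithmic ideas:

- learning mixtures from three views (Anandkumar et al., 2012; Bhaskara et al., 2014);
- treating a rank-one tensor as two linear systems, over $\mathbb F_2$ and $\mathbb R$ (Gomez-Leos and López, 2024);
- using extreme values to obtain noiseless parity equations (Kocaoglu et al., 2014).

Section 2 collects the tools, and Section 3 states the problems and results. Section 4 estimates the magnitudes of the factors. Sections 5 and 6 treat independent and overlapping spaces, and Section 7 concludes.

## 2. Preliminaries

Let $n\ge2$. A *position* is a tuple $e\in[n]^m$, with coordinates $e(i)$. The *atoms*, called structured columns by Ashraphijuo and Wang, are

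$$u_j(e)=\prod_{i=1}^m a_j^i(e(i)),\qquad j\in[R].$$

The numbers $a_j^i(x)$ are independent with a known law $\nu$, which is either uniform on a symmetric interval or centered Gaussian. Rescaling $\nu$ multiplies all data by a known constant, so we assume $\mathbb E\log|a|=0$. Put $\sigma^2=\operatorname{Var}\log|a|$.

Throughout, $Q\ge\max\{m,R\}$ exceeds a large constant, and $L=\log Q$. The letter $C$ denotes absolute constants. "Whp" means with probability $1-O(Q^{-2})$. Norms of functions and measures of sets refer to a uniform position.

**Lemma 1** *Let $X$ be centered, with variance $v$ and $\mathbb Ee^{|X|/2}<\infty$. Let $\gamma$ be sufficiently small, $m\ge\gamma^{-4}L$, and $s=\gamma^{-1}\sqrt{L/m}$. Let $W_1,\dots,W_p$, $p\le m$, be independent averages of $n$ independent copies of $e^{sX}$. With probability at least $1-2Q^{-10}$,*

$$\Big|\sum_i\log W_i-\tfrac12(1-\tfrac1n)vs^2p\Big|\le C_XL/\gamma .$$

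**Proof** Note that $s\le\gamma$. We have $\mathbb E(W-1)=vs^2/2+O(s^3)$ and $\mathbb E(W-1)^2=vs^2/n+O(s^3)$. Jensen's inequality gives $\mathbb E|W-1|^6=O(s^6)$ and $\mathbb EW^{-8}=O(1)$, uniformly in $n$.

For $|t|\le1$, the second-order Taylor expansion of $W^t$ at $1$ has remainder at most $|t||W-1|^3\max(1,W^{-4})$. Hence

$$\log\mathbb EW^t\le \tfrac t2(1-\tfrac1n)vs^2+C_X(t^2s^2+|t|s^3).$$

Apply Markov's inequality to $\prod_i W_i^{\pm\gamma}$, and use $m\gamma^2s^2=L$. ∎

**Lemma 2** *Let $p$ be a polynomial of degree $D$ in independent $\nu$-distributed variables, affine in each variable. If $T$ is a nonzero term of $p$ of degree $D$, then $\mathbb E|T/p|^{1/4}\le C^D$.*

**Proof** Let $\alpha$ be the coefficient of $T$. Write $p=ap_1+p_0$, where $a$ is a variable in $T$. Since $\sup_t\mathbb E|a+t|^{-1/2}\le C$, induction applied to $p_1$ gives $\mathbb E|\alpha/p|^{1/2}\le C^D$. Also $\mathbb E|T/\alpha|^{1/2}\le C^D$. The Cauchy–Schwarz inequality finishes the proof. ∎

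**Definition 3** *An invertible matrix $U$ is $\beta$-stable if $|U_{ej}(U^{-1})_{je}|\le1/\beta$ for all $e,j$, and every relative perturbation of its entries by at most $\xi\le\beta$ changes its determinant by a relative amount at most $\xi/\beta$.*

**Lemma 4** *Take $q$ atoms, and $q$ positions whose restrictions to the first $g\ge1$ modes are distinct. The matrix $U=(u_j(e))$ is $\beta$-stable with probability at least $1-q^2C^g\beta^{1/4}$.*

**Proof** For a nonempty set $M$ of cells in distinct rows and columns, let $T_M$ be the product of its entries and the complementary minor. Multiplying the entries of $U$ by $1+\xi_{ej}$ changes $\det U$ by $\sum_M\pm T_M\prod_M\xi_{ej}$. Therefore $U$ is $\beta$-stable whenever

$$\sum_M\beta^{|M|}|T_M/\det U|\le1 .$$

Condition on everything except the first $g$ factors of the atoms in $M$. Then $\pm T_M$ is a term of $\det U$ of maximal degree $g|M|$. By Lemma 2, the fourth root of the displayed sum has expectation at most $\sum_{p\ge1}(q^2C^g\beta^{1/4})^p$. Apply Markov's inequality. ∎

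We use the following case of Theorem 2.3 of Bhaskara et al. (2014), with its success probability amplified by repetition.

**Lemma 5** *Suppose that a three-way tensor has three $R\times R$ factor matrices with singular values in $[1/P,P]$, where $P\ge\max\{R,2\}$. From an approximation with entrywise error at most $(\xi/P)^C$, $\xi<1$, one can whp compute its $R$ rank-one terms to error $\xi$ in polynomial time.*

We also use two inequalities for $N$ independent, identically distributed $D\times D$ matrices of norm at most $A$ (Tropp, 2012).

- *Bernstein:* if both second-moment matrices have norm at most $V$, then whp the average is within $C\sqrt{V\log(DQ)/N}+CA\log(DQ)/N$ of its mean.
- *Chernoff:* if the matrices are positive semidefinite and their mean has least eigenvalue $\mu$, then their sum has least eigenvalue at least $N\mu/2$, except with probability $De^{-N\mu/(8A)}$.

## 3. Problem Statements, Main Results and Matrix Approaches

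### 3.1. Problem Statements

The data consist of $c$ subtensors

$$y_t=\sum_{j=1}^R z_{tj}u_j,\qquad t=1,\dots,c.$$

The vectors $z_t\in[-1,1]^R\setminus\{0\}$ are independent draws from an unknown law. They are independent of the atoms and have at most $r\le R$ nonzero coordinates. Each subtensor is observed at $l$ distinct uniformly random positions $e_0,\dots,e_{l-1}$, independently of everything else. We usually omit $t$.

An algorithm receives the observations, the numbers $R,r,Q$, and an accuracy $\epsilon\in(0,1/2)$. In the Gaussian case we require $Q\ge\log n$. An *$\epsilon$-completion* is a CP decomposition that approximates every entry of a subtensor within $\epsilon$. Running time counts real arithmetic operations, comparisons, and evaluations of $\exp$ and $\log$.

### 3.2. Summary of Results and Main Steps of Analysis

Below, $C_1$ and $C_2$ are sufficiently large absolute constants, and $Q\ge C_2$.

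**Assumptions for Theorem 6:** *The set $[R]$ has an unknown partition $S_1,\dots,S_K$ into parts of size at most $r$. Each $z$ is supported within one part, called its source. For every $k$,*

$$\Pr\big(|z_j|\ge1/Q\text{ for all }j\in S_k\big)\ge1/Q .$$

**Theorem 6** *Suppose also that*

$$l=r+1,\qquad m\ge C_2\log Q,\qquad c\ge Q^{C_1}n\log n .$$

*There is an algorithm, running in time $\operatorname{poly}(c,\log(1/\epsilon))$, that with probability at least $1-1/Q$ groups all subtensors correctly by source and returns an $\epsilon$-completion of each.*

For example, take uniform factors, equally likely sources, and coefficients uniform on $[-1,1]$. Then $Q=\max\{m,2Kr,C_2\}$ is admissible, and it suffices that $m\ge C\log(2Kr)$. The rank may exceed $n$. Coefficients may vanish within a source, so the theorem also completes a nested union whose largest space satisfies the frequency assumption.

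**Assumptions for Theorem 7:** *The supports are arbitrary sets of size at most $r$, and a cluster consists of all subtensors with the same support. Every nonzero coefficient has modulus at least $e^{-\sqrt m}$. For every $j$, $\Pr(|z_j|\ge1/Q)\ge1/Q$.*

**Theorem 7** *Suppose also that*

$$l=r+3,\qquad c\ge Q^{C_1}n\log n,\qquad m\ge C_2r^6(r+\log c)^2,\qquad n\ge C_2r^2\log c .$$

*There is an algorithm, running in time $2^r\operatorname{poly}(c,\log(1/\epsilon))$, that for each subtensor either abstains or returns a support and a completion, with the following guarantees.*

*(i) With probability at least $1-1/Q$, every returned support is correct, every returned completion is an $\epsilon$-completion, and there is no abstention in any cluster of size at least $10\log c$.*

*(ii) Any given subtensor, whatever the size of its cluster, receives a correct answer with probability at least $1-1/Q-Cr^3(r+\log c)/\sqrt m$.*

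The main steps are as follows.

| Step | Entries used per subtensor | Result |
|---|---|---|
| Estimate magnitudes from a fractional moment | $1$ | Lemma 11 |
| Find signs where one atom dominates | $2$ | Lemma 14 |
| Cancel the other atoms and refine | $r+1$ | Lemma 15 |
| Identify a support greedily, for Theorem 7 | $r+1$ | Lemmas 17 and 18 |

The atoms are learned from two batches containing at most $Q^{C_1}n\log n$ subtensors in total. We treat the positions in these batches as independent, since independent positions would whp be distinct within every subtensor. Under Theorem 7, this applies to all $c$ subtensors. We also use the following bounds, which hold whp for all $i,j,x$:

$$c^{-3}\le|a_j^i(x)|\le Q,\qquad |a_j^i(1)|\ge Q^{-5}. \tag{1}$$

### 3.3. Matrix Approach and Necessary Conditions

The unfolded data form an $n^m\times c$ matrix. Without tensor structure, an unobserved row is undetermined. Completion by subspace methods therefore requires $cl\ge n^m$.

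**Remark 8** Any $r$ observed values fit every generic tensor space of rank $r$, so $r+1$ cannot be lowered in Theorem 6. Completion also requires every index of every mode to be observed. By the coupon collector bound, $cl=\Omega(n\log n)$ is necessary. Thus, for uniform factors and fixed $Q$, Theorem 6 is optimal in $n$ as well.

## 4. Estimating the Magnitudes

Integer moments of the entries have relative variance exponential in $m$. We use a small power $s$ instead. It is large enough to separate the atoms and small enough to keep the variance polynomial.

Let $\gamma$ be a small constant, and let $s$ be as in Lemma 1. Constants denoted by $C$ in this section do not depend on $\gamma$. Put

$$\lambda=\tfrac12(1-\tfrac1n)\sigma^2s^2,\qquad Z=e^{m\lambda},\qquad Z_j=\mathbb E_e|u_j(e)|^s,\qquad \pi_j=\frac{Z_j}{Z}\,\mathbb E|z_j|^s,$$

$$f_j^i(x)=\frac{|a_j^i(x)|^s}{\frac1n\sum_{x'}|a_j^i(x')|^s},\qquad f_j(e)=\prod_if_j^i(e(i)).$$

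Define $Y=\min\{|y(e_0)|^s,\Lambda\}/Z$, where $\Lambda=Q^{C/\gamma^2}$ with $C$ large. Let $F(e)$ be the mean of $Y$ given the atoms and $e_0=e$.

**Lemma 9** *Fix a set $I$ of at most $m/2$ modes. Put $\eta=Q^{-\sigma^2/(20\gamma^2)}$ and $\Delta=F-\sum_j\pi_jf_j$. Whp, every $\pi_j$ lies in $[Q^{-C/\gamma},Q^{C/\gamma}]$, and*

$$|\mathbb E_e\Delta\varphi|\le\eta\|\varphi\|_2$$

*for every function $\varphi$ of the modes in $I$. For all $i,x$, the same bound holds conditionally on $e(i)=x$ if $\varphi$ does not depend on mode $i$.*

**Proof** The first claim follows from Lemma 1 and $Q^{-2}\le\mathbb E|z_j|^s\le1$.

For real numbers $b_j$, subadditivity of $|\cdot|^s$ and comparison with the largest term give

$$\Big|\big|\textstyle\sum_jb_j\big|^s-\sum_j|b_j|^s\Big|\le2\sum_{j<k}|b_jb_k|^{s/2}.$$

Consequently,

$$Z|\Delta|\le2\sum_{j<k}|u_ju_k|^{s/2}+\Lambda^{-1}\sum_j|u_j|^{2s}. \tag{2}$$

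Average $|u_ju_k|^{s/2}$ over the modes outside $I$. The resulting function has norm

$$\prod_{i\notin I}\mathbb E_x|a_j^ia_k^i|^{s/2}\ \prod_{i\in I}\big(\mathbb E_x|a_j^ia_k^i|^{s}\big)^{1/2}\le e^{3m\lambda/4}Q^{C/\gamma}.$$

Here we applied Lemma 1 with variances $\sigma^2/2$ and $2\sigma^2$. Since $m\lambda\ge\sigma^2L/(4\gamma^2)$, the first sum in (2) contributes at most $\eta\|\varphi\|_2/2$ for small $\gamma$.

Next, $\mathbb E|a|^{4s}\le e^{Cs^2}$. Markov's inequality therefore bounds the norm of each $|u_j|^{2s}$ by $Q^{C/\gamma^2}$, and the choice of $\Lambda$ controls the second sum.

For the conditional statement, omit mode $i$ from these products and bound its factor by $Q$, using (1). In total we have used $O(Q^3)$ events, each of failure probability $O(Q^{-10})$. ∎

We now construct three views in which the product densities $f_j$ are well separated. Let $\psi:[n]\to\mathbb R^{n-1}$ list an orthonormal basis of the mean-zero functions. Put $b=\lfloor m/(100L)\rfloor\ge2$, and let $g$ be minimal such that $D=(b(n-1))^g\ge Q^{10}$. Then

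$$g\le16L,\qquad b^g\le Q^{11},\qquad D\le Q^{11}n,\qquad 3gb\le m/2 .$$

Choose three disjoint sets of modes, called views, each consisting of $g$ blocks of $b$ modes. Let $I$ be their union. Concatenate the vectors $\psi(e(i))$ within each block, and let $\Phi_k(e)\in\mathbb R^D$ be the tensor product over the blocks of view $k$.

The three vectors $\Phi_k$ are independent. Each has identity covariance and squared length $D$. Let $M_k$ be the matrix with columns $M_k^j=\mathbb E_ef_j\Phi_k$.

**Lemma 10** *Whp, the singular values of each $M_k$ lie in $[Q^{-C},Q^C]$. After the columns are normalized, the Gram matrix is within $1/2$ of the identity.*

**Proof** A column is the tensor product of $g$ independent block vectors. The law of a block vector is invariant under permuting its modes, and under permuting the indices within any one mode. The mean-zero functions form a nontrivial irreducible representation of the symmetric group. Hence the direction of a block vector has a scalar second-moment matrix.

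The squared cosine between two columns therefore has mean $1/D$. Whp all cosines have modulus at most $1/(2R)$, which proves the second claim.

It remains to bound the column norms. The squared norm of a block vector is the sum of $v_i=\operatorname{Var}_xf_j^i(x)$ over its modes. Since $\mathbb Ev_i\le C$, the expected squared norm of a column is at most $(Cb)^g\le Q^C$.

For the lower bound, write $v_i=\operatorname{Var}_x(|a(x)|^s)/W^2$, where $W=\mathbb E_x|a(x)|^s$. The numerator is at least a quarter of the average of $(|a(x)|^s-|a(x')|^s)^2$ over $x\ne x'$. Let $X,X'$ be independent copies of $\log|a|$. Then

$$|e^{sX}-e^{sX'}|\ge s|X-X'|e^{-s(|X|+|X'|)},\qquad \mathbb E|X-X'|^{-1/2}\le C .$$

The Jensen and Cauchy–Schwarz inequalities give $\mathbb E(v_i/s^2)^{-1/16}\le C$. Keep one mode from each block and apply Markov's inequality. With probability at least $1-Q^{-10}$, the squared norm of the column is at least $s^{2g}Q^{-C}$. This suffices because $s^2\ge1/(200b)$. ∎

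**Lemma 11** *For every constant $B$ there is a constant $C_B$ such that the following holds when $m\ge C_BL$. From one entry of each of $Q^{C_B}n\log n$ subtensors, one can whp estimate all ratios $|a_j^i(x)/a_j^i(1)|$ within $Q^{-B}$ in polynomial time, up to a single relabeling of the atoms.*

**Proof** Put $P=Q^{C/\gamma}$. Call an error *negligible* if it is at most $\eta^{a}P^{a'}$ for absolute constants $a,a'>0$. Since $\log(1/\eta)$ has order $L/\gamma^2$, a negligible error is smaller than any prescribed power of $1/P$ once $\gamma$ is small. We use fresh samples in each of three steps.

*Column spaces.* By Lemma 9, $\mathbb EY\Phi_1\Phi_2^\top$ is within $\eta$ of $M_1\operatorname{diag}(\pi)M_2^\top$ in operator norm. Bernstein's inequality, with $A=\Lambda D$ and $V=\Lambda^2D$, estimates it within $\eta$ from $C\Lambda^2\eta^{-2}D\log(DQ)$ samples. Do the same for the other pairs of views. By Lemma 10, the leading $R$ singular vectors give matrices $O_k$ with orthonormal columns for which $\|M_k-O_kO_k^\top M_k\|$ is negligible.

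*Columns.* Estimate the $R\times R\times R$ tensor $\mathbb E\,Y\bigotimes_kO_k^\top\Phi_k$. Each sampled coordinate has variance at most $\Lambda^2$. By Lemma 9 and Chebyshev's inequality, polynomially many samples approximate $\sum_j\pi_j\bigotimes_kO_k^\top M_k^j$ within $2\eta$ entrywise.

Lemma 5 now gives the directions of all $M_k^j$, up to sign and negligible error, with a common labeling. Taking a pseudoinverse, we obtain vectors $\alpha_j$ of norm at most $2$ such that $\langle\alpha_j,M_1^{j'}\rangle=\pm\|M_1^j\|\delta_{jj'}$ up to negligible error.

*Factors.* If $i$ is outside view 1, Lemma 9 gives

$$\mathbb E\big[n\mathbf 1_{e_0(i)=x}\,Y\langle\alpha_j,\Phi_1\rangle\big]=\sum_{j'}\pi_{j'}\langle\alpha_j,M_1^{j'}\rangle f_{j'}^i(x)+O(\eta).$$

Whp all denominators of the $f_j^i$ lie in $[1/Q,Q]$, by (1) and $\mathbb EW^{-8}\le C$. Thus $f_j^i\le Q^2$ and $f_j^i(1)\ge Q^{-2}$. The right side therefore equals $\pm\pi_j\|M_1^j\|f_j^i(x)$ up to negligible error.

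The sampled variable has variance at most $4n\Lambda^2$. A median of means estimates all these expectations within $\eta$ from $Cn\Lambda^2\eta^{-2}\log(nQ)$ samples. For $i$ in view 1, use view 2 instead.

Divide by the estimate at $x=1$, clip to $[0,Q^{6s}]$, and raise to the power $1/s$. The last operation has Lipschitz constant at most $Q^7$, so the final error is negligible. ∎

## 5. Independent Tensor Spaces: Clustering and Completion

The lemmas of this section apply to both models. Under Theorem 6, let $\mathcal F_j$ be the event that every coefficient in the part containing $j$ has modulus at least $1/Q$. Under Theorem 7, let it be the event $|z_j|\ge1/Q$.

### 5.1. Positions Where One Atom Dominates

A Chernoff bound gives $\Gamma_0=\exp(C\sqrt{mL})$ such that, for each fixed $j$ and $e$,

$$\Pr\big(|u_j(e)|\notin[\Gamma_0^{-1},\Gamma_0]\big)\le Q^{-10}. \tag{3}$$

Put $\Gamma=\Gamma_0^3$. We choose $C_2$ last, so $\Gamma_0$ exceeds every fixed power of $Q$ needed below.

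Normalize the factors so that $a_j^i(1)=1$, and absorb $u_j(1,\dots,1)$ into $z_j$. By (1) and (3), whp

$$|a_j^i(x)|\le Q^6,\qquad |z_j|\le\Gamma,\qquad |z_j|\ge1/\Gamma\ \text{ on }\mathcal F_j .$$

For a set $S\ni j$, put $B=\{e_2,\dots,e_{|S|}\}$. Given $\beta_0$, call a subtensor with support $S$ *regular for $j$* if:

- $|u_k(e)|\in[1/\Gamma,\Gamma]$ for all $k\in[R]$ and all $e\in\{e_2,\dots,e_{l-1}\}$;
- every relative perturbation by at most $\beta_0$ of the matrix $(u_k(e))_{e\in B,\,k\in S\setminus j}$ has an inverse with entries of modulus at most $\Gamma$.

**Lemma 12** *There are $\rho=Q^{-C}$ and $\beta_0=Q^{-C}$ such that whp, for every $j$:*

*(i) The set $\mathcal D_j=\{e:|u_j(e)|\ge\Gamma^{20},\ |u_k(e)|\le\Gamma\text{ for all }k\ne j\}$ has measure at least $\rho$.*

*(ii) Given the atoms and $\mathcal F_j$, a subtensor is regular for $j$ with probability at least $7/8$.*

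**Proof** For (i), work before normalization. Apply Lemma 1 with a small constant $\gamma$, chosen independently of Lemma 11. It gives $Z_j\ge2\exp(\sigma^2L/(8\gamma^2))$. On the set where $|u_j|^s\ge Z_j/2$, we therefore have

$$\log|u_j|\ge\frac{\sigma^2\sqrt{mL}}{8\gamma}\ge21\log\Gamma .$$

Whp $\mathbb E_e|u_j|^{2s}\le Q^C$. By the Paley–Zygmund inequality, this set has measure at least $Q^{-C}$.

The other atoms are independent of this set. By (3) and Markov's inequality, whp they are all at most $\Gamma_0$ on half of it. Normalization changes magnitudes by a factor at most $\Gamma_0$, which proves (i).

For (ii), the positions have distinct prefixes of length $\lceil20L\rceil$ except with probability $Q^{-10}$. Apply Lemma 4 to the matrix and to its submatrices of one smaller order. For a suitable $\beta_0=Q^{-C}$, they are all $10\beta_0$-stable except with probability $Q^{-10}$.

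By (3), all relevant normalized entries have modulus in $[\Gamma_0^{-2},\Gamma_0^2]$ except with probability $O(Q^{-8})$. Cramer's rule then bounds the entries of a perturbed inverse by $\Gamma_0^2/\beta_0\le\Gamma$. Apply Markov's inequality over the atoms, and a union bound over $j$. ∎

Put $\tau=\rho Q^{-8}$. Apply Lemma 11 to the first batch, obtaining estimates $\hat a_j^i$ of $|a_j^i|$ with error at most $\tau\beta_0/(100m)$ and with $\hat a_j^i(1)=1$. Let $\hat u_j$ be their product. Define

$$G_i=\{x:\hat a_j^i(x)\ge\tau\text{ for all }j\},\qquad G=\prod_iG_i,$$

$$E_j=\{e\in G:\hat u_j(e)\ge\Gamma^{18},\ \hat u_k(e)\le\Gamma^2\text{ for all }k\ne j\}.$$

Outside $G$, some original factor entry has modulus below $2\tau Q$. Since $\nu$ has bounded density, whp the complement of $G$ has measure at most $\rho/Q^2$. On $G_i$ we have

$$\big|\log\hat a_j^i(x)-\log|a_j^i(x)|\big|\le\beta_0/(50m). \tag{4}$$

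Changing one coordinate within $G$ changes the magnitude of an atom by a factor at most $2Q^6/\tau\le\Gamma/2$. Applying this to $\mathcal D_j\cap G$ gives the following.

**Fiber property.** Each $E_j$ has measure at least $\rho/2$. For every mode $i$, at least a fraction $\rho/2$ of the choices $f$ of the other coordinates satisfy $\{f\}\times G_i\subseteq E_j$.

**Definition 13** *An observed position $e$ is a witness for $j$ if $e\in E_j$ and $|y(e)|\ge\hat u_j(e)/(2\Gamma)$. A $j$-subtensor is one in which $e_0$ and $e_1$ are both witnesses for $j$.*

On $E_j$, the other atoms contribute at most $\Gamma^4$ to $y$. Hence every witness satisfies

$$|z_j|\ge\frac1{4\Gamma},\qquad\Big|\frac{y(e)}{z_ju_j(e)}-1\Big|\le\Gamma^{-12}. \tag{5}$$

Conversely, on $\mathcal F_j$ every observed position in $E_j$ is a witness.

### 5.2. Two Linear Systems

Condition on the atoms and the first batch. Let $\mathcal R_j$ be the event that $\mathcal F_j$ holds, the subtensor is regular for $j$, and $e_2,\dots,e_{l-1}\in G$. Then $\Pr(\mathcal R_j\mid\mathcal F_j)\ge3/4$.

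Fix events $\mathcal G_j\subseteq\mathcal R_j$, determined by $(z,e_2,\dots,e_{l-1})$, each of probability at least $1/(2Q)$. A $j$-subtensor is *strong* if it satisfies $\mathcal G_j$.

For a family $h=(h^i:G_i\to\mathbb R)_{i\le m}$, write

$$H(e)=\sum_ih^i(e(i)),\qquad \|h\|_*^2=\sum_i\sum_{x\in G_i}(h^i(x)-\bar h^i)^2,$$

where $\bar h^i$ is the mean on $G_i$. If all $h^i(1)=0$, then the Euclidean norm satisfies $\|h\|^2\le(n+1)\|h\|_*^2$.

**Lemma 14** *Put $\kappa=\rho^2/(16Qm)$. A second batch of $N=Q^Cn\log n$ subtensors whp has the following properties for every $j$.*

*(i) Its $j$-subtensors determine the signs of all $a_j^i$ on $G_i$ by Gaussian elimination over $\mathbb F_2$.*

*(ii) For every $h$, the sum of $(H(e_0)-H(e_1))^2$ over strong $j$-subtensors is at least $\kappa(N/n)\|h\|_*^2$.*

*(iii) Each index of each mode occurs in at most $2lN/n$ observed positions.*

*(iv) For each $i$ and $x\in[n]$, some subtensor satisfies $\mathcal G_j$, has $e_1\in E_j$, and has $e_0=(f,x)$ with $\{f\}\times G_i\subseteq E_j$.*

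**Proof** By (5), the sign of $y(e_0)y(e_1)$ gives a correct linear equation in the sign bits of $u_j$. Consider a nonzero error pattern that vanishes at index $1$ of each mode. Let $w\ge1$ be the largest, over the modes, of the number of occurrences of the less frequent bit.

Choose a mode attaining $w$. For any choice of $e_1$ and of the other coordinates of $e_0$, at least $w$ values of the remaining coordinate violate the equation. By the fiber property, one subtensor rules out the pattern with probability at least $\rho^2w/(8Qn)$. There are at most $(n+1)^{mw}$ such patterns, so a union bound proves (i).

The same conditioning, averaged over the modes, shows that one subtensor contributes at least $2\kappa\|h\|_*^2/n$ in expectation to (ii). The linear form $H(e_0)-H(e_1)$ has squared norm at most $2m$, and it vanishes on families that are constant in each mode. Apply the matrix Chernoff inequality on the orthogonal complement of those families.

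Property (iii) is a scalar Chernoff bound. Each event in (iv) has probability at least $\rho^2/(8Qn)$ per subtensor, so a union bound applies. ∎

### 5.3. Refinement to Arbitrary Precision

A *label* of a subtensor is a known set of size at most $r$ that contains its support. A position is *moderate* if it lies in $G$ and all $\hat u_k(e)$ lie in $[1/(2\Gamma),2\Gamma]$.

**Lemma 15** *Assume the preceding events. Suppose that labels are supplied for some subtensors of the second batch. Suppose also that, for each $j$, every subtensor satisfying $\mathcal G_j$ and $e_1\in E_j$ is labeled by its support. Then all normalized factor entries can be computed within $\xi$ in time $\operatorname{poly}(n,Q,\log(1/\xi))$.*

**Proof** We first recover the entries on the sets $G_i$, where the signs are known. Let $\theta$ range over the box of log-magnitudes given by (4), with $\theta_j^i(1)=0$. This box contains the true vector $\theta^*$. Let $v_k$ be the atoms on $G$ defined by $\theta$, and put $h=\theta-\theta^*$. Then $v_k=u_ke^{H_k}$ and $|v_k/u_k-1|\le\beta_0$.

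Consider a $j$-subtensor with label $S$, and put $J=S\setminus\{j\}$. Call it *active* if the positions in $B$ are moderate and $V=(v_k(e))_{e\in B,k\in J}$ has an inverse with entries of modulus at most $\Gamma$. The algorithm can check this condition. Strong subtensors are active throughout the box.

For $e\in\{e_0,e_1\}$, define

$$\ell_e(f)=f(e)-v_J(e)V^{-1}f|_B,\qquad \zeta(e)=\ell_e(y)/\ell_e(v_j).$$

The functional $\ell_e$ annihilates $v_k$ for $k\in J$. Moreover, $\|v_J(e)V^{-1}\|_1\le\Gamma^4$ and $|\ell_e(v_j)|\ge\Gamma^{18}/2$.

Let $\omega$ be the largest oscillation of any $H_k$, $k\in S$, on $\{e_0,e_1\}\cup B$. Write $u_k=e^{-H_k(e)}v_k+\delta_k$. Then $\delta_k(e)=0$, and $|\delta_k|\le6\Gamma\omega$ on $B$. It follows that

$$|\zeta(e)-z_je^{-H_j(e)}|\le12r\Gamma^{-12}\omega .$$

By (5), the computable residual $\phi=\log(\zeta(e_1)/\zeta(e_0))$ therefore satisfies

$$\big|\phi-(H_j(e_0)-H_j(e_1))\big|\le\omega/\Gamma. \tag{6}$$

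Collect the residuals of all active subtensors, for all $j$, into a vector $\phi$. Let $X$ be the matrix whose rows are the linear forms in (6). The sets $E_j$ are disjoint, so each subtensor occurs at most once. Cauchy–Schwarz and Lemma 14(iii) give

$$\sum\omega^2\le8ml(N/n)\sum_k\|h_k\|_*^2 .$$

Together with Lemma 14(ii), this yields $\|\phi-Xh\|\le\frac12\|Xh\|$.

Put $\alpha=1/(8mN)$, so that $\alpha\|X\|^2\le1/4$. Replace $\theta$ by the projection of $\theta-\alpha X^\top\phi$ onto the box. Projection does not increase the distance to $\theta^*$. The new error therefore satisfies

$$\|h'\|^2\le\|h\|^2-\tfrac7{16}\alpha\|Xh\|^2\le\Big(1-\frac{\kappa}{20mn(n+1)}\Big)\|h\|^2 .$$

This estimate holds throughout the box. We can thus iterate on the same samples, recomputing the active set at each step, and obtain the required precision on every $G_i$.

Now fix $x\notin G_i$. For each $j$, choose a labeled subtensor such that $e_1$ is a witness for $j$, the checks on $B$ and $V$ hold, and $e_0=(f,x)$ with $(f,1)\in E_j$. One exists by Lemma 14(iv). Its coefficients are computed from $\zeta(e_1)$ and $V^{-1}(y-z_jv_j)|_B$. It then supplies the equation

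$$y(e_0)=\sum_kz_ku_k(f,1)\,a_k^i(x).$$

After division by $z_ju_j(f,1)$, the moduli of the off-diagonal coefficients sum to less than $1/2$. These $R$ equations therefore determine $(a_k^i(x))_{k\in[R]}$. All entries of the atoms are at most $Q^{6m}$, so this step amplifies errors by at most $e^{\operatorname{poly}(Q)}$. Polynomially many further iterations compensate for this. ∎

### 5.4. Proof of Theorem 6

Join $j$ and $k$ if, in some subtensor of the second batch, $e_0$ is a witness for $j$ and $e_1$ is a witness for $k$. By (5), this never joins different parts. Two atoms of the same part are joined by each subtensor with probability at least $\rho^2/(4Q)$. Hence whp we recover the partition.

A witness now provides a label, namely the part containing its atom. Lemma 15, with $\mathcal G_j=\mathcal R_j$, recovers the atoms to any precision.

Let $U_{t,k}$ be the restriction of the atoms in $S_k$ to the observed positions of subtensor $t$. We claim that whp, for all $t$ and $k$:

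- the least singular value of $U_{t,k}$ is at least $c^{-Cm}$;
- if $k$ is not the source of $t$, the observed vector is at distance at least $c^{-Cm}\|z_t\|_\infty$ from the column space of $U_{t,k}$.

Work before normalization, and condition on the positions and coefficients. For the first claim, take a unit vector $w$ determined by, and orthogonal to, all columns except $u_j$. Apply Lemma 2 to $\langle w,u_j\rangle$, using the term with the largest $|w_e|$. For the second claim, take $w$ determined by, and orthogonal to, all columns. Apply Lemma 2 to $\langle w,y_t\rangle$, whose atoms are independent of $w$. By (1), Markov's inequality and a union bound, both claims follow. Normalization changes only the constant.

Compute the atoms to accuracy $\epsilon c^{-C'm}$, with $C'$ large. Assign each subtensor to the part with the smallest least-squares residual. The two claims show that the assignment is correct and that the fitted coefficients give an $\epsilon$-completion. The total failure probability is $O(Q^{-2})\le1/Q$. ∎

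## 6. Overlapping Tensor Spaces: Clustering and Completion

When spaces overlap, a witness no longer identifies a support. We recover the support one atom at a time. The procedure resembles matching pursuit (Pati et al., 1993), but it uses residuals whose ratios are unaffected by rescaling the observed rows.

### 6.1. Deterministic Analysis

Fix a subtensor with support $S$, and let $\Omega=\{e_2,\dots,e_{r+2}\}$. For $|J|\le r$, and $A\subseteq\Omega$ of size $|J|+1$, let $w^{J,A}$ be the cofactor vector of $(u_k(e))_{e\in A,k\in J}$. It is supported on $A$ and orthogonal to the atoms in $J$. Define

$$b_J(e)=\min_{A\ni e}\frac{|\langle w^{J,A},y\rangle|}{|w^{J,A}_e|},\qquad \mu_J(e)=\sum_{k\in S\setminus J}|z_ku_k(e)|,$$

$$N_J(e)=\min\Big\{\sum_{a\in\Omega}|w_a|\mu_J(a):\ w_e=1,\ w\perp u_k|_\Omega\text{ for all }k\in J\Big\}.$$

Given the atoms, $b_J$ is computable in time $2^r\operatorname{poly}(r)$. The quantity $N_J$ is used only in the analysis.

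Call $J$ *relevant* if $|J|\le r$ and either $|J\setminus S|\le1$ or $J$ is the support of one of the $c$ subtensors. Fix $\beta\le1/(40r^2)$.

**Definition 16** *The subtensor is in general position if, for every relevant $J$, all $|J|\times|J|$ submatrices of $(u_k(e))_{e\in\Omega,k\in J}$ are $\beta$-stable, and every $w=w^{J,A}$ satisfies*

$$|\langle w,y\rangle|\ge\beta\sum_a|w_a|\mu_J(a). \tag{7}$$

*Let $w^*$ be the cofactor vector of $S$ on the first $|S|+1$ positions of $\Omega$. The height of $k\in S$ is $t_k=|z_k|\max_a|w_a^*u_k(a)|$. The subtensor is separated if any two heights differ by a factor greater than $\beta^{-3}$.*

**Lemma 17** *Suppose that the subtensor is in general position. Suppose that all $|u_k(e)|$ on $\Omega$, and all nonzero $|z_k|$, lie in $[1/\Theta,\Theta]$. Given the atoms on $\Omega$ to relative error $\beta^3\Theta^{-4}$, one can do the following in time $2^r\operatorname{poly}(R)$:*

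*(i) decide whether a given relevant set contains $S$;*

*(ii) either return $S$ or abstain, with no abstention if the subtensor is separated.*

**Proof** The linear program defining $N_J(e)$ has an optimal solution with at most $|J|+1$ nonzero coordinates. Such a solution is a multiple of a cofactor vector. Together with (7), this gives

$$\beta\mu_J(e)\le\beta N_J(e)\le b_J(e)\le N_J(e). \tag{8}$$

Let $\hat b_J$ be computed from the approximate atoms. By stability, each cofactor has relative error at most $\beta^2\Theta^{-4}$. Since $|y(a)|\le r\Theta^2$, the error in $\langle w,y\rangle$ is at most $r\beta^2\Theta^{-2}\|w\|_1$.

If $S\not\subseteq J$, then $\mu_J\ge\Theta^{-2}$. By (7), $\hat b_J$ is within a factor $2$ of $b_J$, so it is at least $\beta\Theta^{-2}/2$ everywhere. If $S\subseteq J$, take $e$ to be a largest coordinate of some cofactor vector. Then

$$\hat b_J(e)\le2r(r+1)\beta^2\Theta^{-2}<\beta\Theta^{-2}/2 .$$

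This proves (i).

For (ii), start with $J=\varnothing$, and stop when (i) reports $S\subseteq J$. At each step, add an index $k\notin J$ such that either $S\subseteq J\cup\{k\}$ or

$$\hat b_{J\cup\{k\}}(e)<\tfrac\beta4\,\hat b_J(e)\quad\text{for some }e. \tag{9}$$

If there is no such index, abstain.

Suppose that $J\subsetneq S$ and $k\notin S$. Adding $k$ leaves $\mu_J$ unchanged and shrinks the feasible set of the linear program. By (8),

$$b_{J\cup\{k\}}\ge\beta N_{J\cup\{k\}}\ge\beta N_J\ge\beta b_J .$$

Thus (9) fails, and no incorrect index is ever added.

Now suppose that the subtensor is separated. Let $k$ have the greatest height in $S\setminus J$. If it is the only remaining index, it passes the containment test. Otherwise, let $e$ attain its height. Using (8) and the feasible vector $w^*/w_e^*$, we get

$$b_J(e)\ge\frac{\beta t_k}{|w_e^*|},\qquad b_{J\cup\{k\}}(e)\le\frac{r(r+1)\beta^3t_k}{|w_e^*|}.$$

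Hence (9) holds. The algorithm can therefore continue from every proper subset of $S$. ∎

### 6.2. Probabilistic Analysis

Assume the hypotheses of Theorem 7. Put $\beta=\exp(-C(r+\log c))$, with $C$ large, and $q_0=\lceil10\log c\rceil$.

**Lemma 18** *Whp all subtensors are in general position. Moreover, there is $\delta=Cr^3(r+\log c)/\sqrt m\le1/30$ such that, for any $q\le q_0$ fixed coefficient vectors, the probability that none of the $q$ subtensors is separated is at most*

$$\delta^q+qe^{-m/4}.$$

**Proof** Both properties are unaffected by normalization, so we use the original atoms.

Whp the positions within each subtensor have distinct prefixes of length $g=\lceil10\log c\rceil$. Fix a relevant $J$ and a set $A$. The vector $w^{J,A}$ is independent of the atoms in $S\setminus J$. Apply Lemma 2, in the first $g$ factors of these atoms, to each term $w_az_ku_k(a)$. It follows that (7) fails with probability at most $r(r+1)C^g\beta^{1/4}$. Lemma 4 gives a similar bound for stability. There are at most $c(2^r(R+1)+c)2^{r+1}$ choices of a subtensor, a relevant set and a set of rows. A union bound proves the first claim.

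For the second claim, call a mode *private* to one of the $q$ subtensors if its indices in that mode are disjoint from those of the others. A given mode fails to be private with probability at most $q(r+1)^2/n\le1/10$. Except with probability $qe^{-m/4}$, every subtensor has at least $m/2$ private modes. Fix such positions.

For each subtensor, private mode and atom, restrict the factor vector to the indices used by that subtensor. Use its Euclidean norm in the Gaussian case, and its maximum norm in the uniform case. This norm is independent of the direction of the vector, and its logarithm has density at most $Cr$. Condition on everything except these norms. The $q$ separation events are now independent.

Changing one of the norms rescales one atom on all of $\Omega$, and preserves the direction of $w^*$. Thus $\log(t_j/t_k)$ is a constant plus a signed sum of at least $m$ independent log-norms. A sum of $m$ independent variables with densities at most $M$ has density at most $CM/\sqrt m$ (Rogozin, 1987). A union bound over pairs of atoms bounds the probability of non-separation by $Cr^3\log(1/\beta)/\sqrt m\le\delta$. ∎

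### 6.3. Proof of Theorem 7

Let $p_j$ be the probability of non-separation given the atoms and $\mathcal F_j$. Lemma 18 gives $\mathbb Ep_j^{q_0}\le\delta^{q_0}+q_0e^{-m/4}$. By Markov's inequality, whp $p_j\le1/8$ for all $j$. We may therefore take $\mathcal G_j$ to be the event that $\mathcal R_j$ holds and the subtensor is separated.

The hypothesis on $m$ makes $\Gamma$ larger than $1/\beta$ and than every fixed power of $c$ needed below. Also, all nonzero normalized coefficients have modulus in $[1/\Gamma,\Gamma]$.

We first improve the atoms without using labels. Recover the signs by Lemma 14(i). For each $j$, solve the equations

$$\sum_i\big(\theta_j^i(e_0(i))-\theta_j^i(e_1(i))\big)=\log|y(e_0)/y(e_1)|$$

by least squares over the $j$-subtensors, subject to $\theta_j^i(1)=0$. By (5), the true log-magnitudes satisfy each equation within $3\Gamma^{-12}$. By Lemma 14(ii), the Euclidean error of the solution is at most $Cn\kappa^{-1/2}\Gamma^{-12}$. We thus know all atoms on $G$ to relative error $\Gamma^{-10}$.

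Apply Lemma 17, with $\Theta=3\Gamma$, to every subtensor of the second batch whose positions in $\Omega$ are moderate. The available accuracy suffices because $\beta^3\Theta^{-4}\ge\Gamma^{-8}$. Every returned label is correct, and every subtensor satisfying some $\mathcal G_j$ receives its support. Lemma 15 now recovers all atoms to any precision.

Next apply Lemma 17 to all subtensors with $\Theta=c^{6m}$, which is valid by (1). Every separated subtensor receives its support. For a subtensor that remains, use Lemma 17(i) to test the supports already found, and select one that contains its own support, if there is one.

To obtain the exact support from the selected set $J$, test $J\setminus\{k\}$ for each $k\in J$. For this we also count these sets as relevant. They add at most $cr$ sets to the union bound in Lemma 18, which changes only its constant. If no listed support passes the test, abstain.

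Condition on the coefficients. By Lemma 18, the probability that some cluster of size at least $q_0$ has no separated member is at most $c(\delta^{q_0}+q_0e^{-m/4})\le Q^{-2}$. Hence whp the support of every such cluster is found, and all its members are identified.

The singular value bound of Section 5.4 applies to each true support. Least squares therefore gives the $\epsilon$-completions, which proves (i). Part (ii) follows from Lemma 18 with $q=1$. ∎

## 7. Conclusions

For random tensor spaces of high order, the advantage of tensor structure over unfolding is available to efficient algorithms. Independent spaces can be clustered and completed in polynomial time from the least possible number of entries per subtensor. Under stronger conditions on the order and side length, arbitrary overlaps cost two more entries and a factor $2^r$ in time. In that case the subtensors learn the atoms jointly, and logarithmically many members suffice for each cluster.

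Several questions remain open. We have not treated small orders, unequal side lengths or noise, and the exponent of $Q$ has not been optimized. We also do not know whether the factor $2^r$ can be removed. It arises only from the minimization over row sets in the definition of $b_J$.
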